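# On the best constants in nonparametric estimation of the expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\widehat m_n$ be the average of $n$ i.i.d. copies of a real random variable $X$ with expectation $m$. We prove that if $X$ has finite variance, then for every $n\ge1$

$$\mathbf E\{|\widehat m_n-m|\}\le\Big(1-\frac1{2n}\Big)^{n-1/2}\sqrt{\frac{2\,\mathbf{Var}X}{n}},$$

with equality for the Bernoulli distribution with parameter $1/(2n)$. We use this to bound what any other estimate $m_n$ can gain. Let $\mathcal D_\psi$ be the class of distributions with $\mathbf E\{\psi(|X|)\}\le1$, where $\psi\ge0$ is convex, vanishes exactly at $0$, and $\psi(x)/x^2$ is nonincreasing. Then for every $n$ and every $m_n$

$$\sup_{\mathcal D_\psi}\mathbf E\{|m_n-m|\}\ge\frac12\sqrt{1-\frac1{2n}}\;\sup_{\mathcal D_\psi}\mathbf E\{|\widehat m_n-m|\}.$$

The constant $1/2$ is asymptotically attained when $\psi(x)/x$ is slowly varying. For $1\le p<2$, under a slowly varying bound on the tail of the $p^{th}$ moment, we also prove the factor $1/2$ for lower bounds in which the distribution does not depend on $n$.

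## 1 Introduction

Let $X_1,\ldots,X_n$ be independent copies of a real random variable $X$ with finite expectation $m$. An estimate is a measurable function $m_n$ of this sample, and we judge it by its expected error $\mathbf E\{|m_n-m|\}$. Write

$$S_n=X_1+\cdots+X_n,\qquad\widehat m_n=S_n/n.$$

The classical bounds for the average are

$$\mathbf E\{|\widehat m_n-m|\}\le\sqrt{\frac{\mathbf{Var}X}{n}}\qquad\text{and}\qquad\mathbf E\{|\widehat m_n-m|\}\le\frac{(2\mathbf E\{|X|^p\})^{1/p}}{n^{(p-1)/p}}\quad(1\le p\le2),\tag{1}$$

the second coming from von Bahr and Esseen [3].

Antos [2] showed that the rates in (1) cannot be improved. For every sequence of estimates and every positive $a_n=o(n^{-(p-1)/p})$, some fixed distribution with finite $p^{th}$ moment has an expected error that is not $O(a_n)$. He concluded that another estimate can win only in the multiplicative constant.

How much can it win? The lower bounds of [2] rest on a large, rare atom whose sign is unknown until it is observed. On such an atom the expected error of the average is twice this lower bound. The gain is therefore at most two, provided that no other distribution is worse for the average. Proving this proviso is the main difficulty. The error is neither a convex nor a concave function of the distribution. Moreover, under a variance bound the normal distribution is a close competitor, with constant $\sqrt{2/\pi}\approx0.798$ against the limit $\sqrt{2/e}\approx0.858$ for the rare atom.

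In Section 2 we prove that, for given variance, the rare atom is exactly the worst case at every sample size. Li and Prokhorov [10] computed the worst two-point distribution and asserted that it is extremal; see the remark after Theorem 1. In Section 3 we pass to convex moment conditions between the first and the second moment. There we find the worst error of the average up to a factor $1+O(1/n)$, and prove lower bounds for arbitrary estimates.

## 2 The worst distribution for the average

Put

$$\kappa_n=\frac1{\sqrt{2n}}\Big(1-\frac1{2n}\Big)^{n-1/2}.$$

**Theorem 1** *For every $n\ge1$ and every distribution with finite variance,*

$$\mathbf E\{|\widehat m_n-m|\}\le2\kappa_n\sqrt{\mathbf{Var}X}.$$

*Equality holds if $X$ is Bernoulli with parameter $1/(2n)$.*

The case of equality is a direct computation. If $X$ is Bernoulli with parameter $t\le1/n$, then $\widehat m_n<m$ only when all observations are zero. Hence

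$$\mathbf E\{|\widehat m_n-m|\}=2\mathbf E\{(m-\widehat m_n)^+\}=2t(1-t)^n.\tag{2}$$

REMARK. The closest earlier work is that of Li and Prokhorov [10]. Their Lemma 5 gives this bound for two-point distributions, and they assert that two-point distributions are extremal among all. The statement of Theorem 1 should thus be credited to them. We have not verified their reduction to two points for $n\ge2$, and we do not use it. Two facts call for an independent proof.

First, their argument for $n=1$ passes to the two-point distribution with the same variance and the same $\mathbf P\{X\le m\}$. For $n=2$ this step can decrease the error: $\mathbf E|S_2|$ is $2/\sqrt\pi$ for standard normal variables, but $1$ for symmetric signs.

Second, their companion two-point bound for tails (Proposition 1 there) reads $\mathbf P\{S_n\le nm-z\sqrt{n\mathbf{Var}X}\}\le(1+z^2/n)^{-n}$. This is false for normal variables, $z=2$ and large $n$, since the left side exceeds $0.022$ while $e^{-4}<0.019$. $\square$

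Theorem 1 has a dual form, which is what Section 3 needs. Call a set of $n$-tuples *symmetric* if it is invariant under permutations of the coordinates.

**Corollary 1** *Let $\xi_1,\ldots,\xi_n$ be i.i.d. elements of a measurable space, let $A$ be a symmetric measurable set of $n$-tuples, and let $h(\xi_1)=\mathbf P\{A\,|\,\xi_1\}$. Then $\mathbf{Var}\,h(\xi_1)\le\kappa_n^2$. If $\mathbf P\{A\}=1-(1-t)^n$ with $0\le t\le1/(2n)$, then*

$$\mathbf{Var}\,h(\xi_1)\le t(1-t)^{2n-1}.$$

REMARK. For $n=2$, Corollary 1 concerns the degrees of a large graph and follows from Ahlswede and Katona [1]. Mattner [11] solved a problem in the opposite direction, finding optimal lower bounds for the mean absolute deviation of an average. Pinelis [12] gave optimal martingale inequalities of the von Bahr–Esseen type. $\square$

The proof starts from an extremal distribution and deforms its probabilities, while keeping fixed the set of samples on which the average overestimates. Stationarity gives a lower bound on the speed at which the probability of this set grows. That probability cannot grow by more than one.

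This plan resembles Gromov's proof of the Lévy isoperimetric inequality [9]. The monotone transport maps and the Cauchy–Binet formula are used as in Barthe's proof of the Brascamp–Lieb inequality [5], with an added dimension as in Ball [4].

We use the following identity throughout. If $A$ and $h$ are as in Corollary 1 and $X_r=x(\xi_r)$ is integrable, then by symmetry

$$\mathbf E\{(S_n-\mathbf ES_n)I_A\}=n\,\mathbf{Cov}(x(\xi_1),h(\xi_1)).\tag{3}$$

For given $x$ the left side is largest when $A=\{S_n>\mathbf ES_n\}$, and then it equals $\frac n2\mathbf E\{|\widehat m_n-m|\}$.

Fix $n\ge2$ and $K\ge2$, and put $\rho=\sqrt{2n-1}$. Let $\kappa>0$ be the maximum of $\sqrt{\mathbf{Var}\,h(\xi_1)}$ over all distributions on $\{1,\ldots,K\}$ and all symmetric $A\subset\{1,\ldots,K\}^n$. It exists by compactness. By (3) and the Cauchy–Schwarz inequality,

$$\mathbf E\{|\widehat m_n-m|\}\le2\kappa\sqrt{\mathbf{Var}X}\quad\text{if $X$ takes at most $K$ values.}\tag{4}$$

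We have to show that $\kappa\le\kappa_n$.

**Lemma 1** *There is a random variable $X$ with mean $0$ and variance $1$, taking values $x_1<\cdots<x_k$ with positive probabilities $q_1,\ldots,q_k$, with the following properties. For $i<j$ let*

$$B_{ij}=\{-x_j<S_{n-1}\le-x_i\},\qquad\gamma_{ij}=q_iq_j(x_j-x_i)^2.$$

*Let $\nu_l$ be the number of occurrences of $x_l$ among $X_1,\ldots,X_{n-1}$, and let $\delta=\min_l|x_l|$. Then*

$$\mathbf P\{B_{ij}\}=\kappa(x_j-x_i),\tag{5}$$

$$\sum_{i<j}\gamma_{ij}\mathbf E\{\nu_l\,|\,B_{ij}\}=\frac{q_l(\rho^2-x_l^2)}2\qquad(1\le l\le k),\tag{6}$$

$$\mathbf E\{|X|(\rho^2+\delta^2-2X^2)\}\ge0.\tag{7}$$

*In particular, $|X|\le\rho$.*

Because $X$ is standardized, the numbers $\gamma_{ij}$ sum to one. The pairs containing $l$ have total weight

$$c_l=q_l(1+x_l^2).$$

PROOF. Take a distribution and a set $A$ attaining $\kappa$, and put $X_r=(h(\xi_r)-\mathbf P\{A\})/\kappa$. These variables have mean $0$ and variance $1$, and (3) gives $\mathbf E\{S_n^+\}\ge n\kappa$.

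From now on use the $k\le K$ values of $X$ as the alphabet and $A=\{S_n>0\}$ as the set. Write $h_l=\mathbf P\{x_l+S_{n-1}>0\}$ and $\alpha=\mathbf P\{A\}$. Then

$$n\kappa\le\mathbf E\{S_n^+\}=n\,\mathbf{Cov}(x,h)\le n\sqrt{\mathbf{Var}\,h}\le n\kappa.$$

So the new pair is also a maximizer, and $h_l=\alpha+\kappa x_l$. This proves (5).

Next we vary the probabilities, keeping the values $x_l$ and the sets $A$ and $B_{ij}$ fixed. For $w\in(0,\infty)^k$ put $|w|=\sum_lw_l$ and

$$b_{ij}(w)=\sum_{\xi\in B_{ij}}\prod_{r=1}^{n-1}w_{\xi_r},\qquad V(w)=\sum_{i<j}w_iw_j\,b_{ij}(w)^2,$$

where $B_{ij}$ is regarded as a subset of $\{1,\ldots,k\}^{n-1}$. Under the distribution $w/|w|$, the variance of $\mathbf P\{A\,|\,\xi_1\}$ is $V(w)/|w|^{2n}$. This is maximal at $w=q$, so

$$2nq_l=q_l\frac{\partial\log V}{\partial w_l}(q)=c_l+2\sum_{i<j}\gamma_{ij}\mathbf E\{\nu_l\,|\,B_{ij}\}.$$

Here we used $q_iq_jb_{ij}(q)^2/V(q)=\gamma_{ij}$, which follows from (5). This proves (6). The left side of (6) is nonnegative, so $|X|\le\rho$.

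By (3), the quantity $\mathbf E\{S_n^+\}-n\,\mathbf EX\,\mathbf P\{A\}-n\kappa\sqrt{\mathbf{Var}X}$ is nonpositive for all probability vectors, and it vanishes at $q$. Differentiating as mass is moved from $x_i$ to $x_j$ gives

$$\mathbf E\{(x_j+S_{n-1})^+\}-\mathbf E\{(x_i+S_{n-1})^+\}=\alpha(x_j-x_i)+\frac\kappa2(x_j^2-x_i^2).$$

The left side equals $x_jh_j-x_ih_i+\mathbf E\{S_{n-1}I_{B_{ij}}\}$. Therefore

$$\mathbf E\{S_{n-1}I_{B_{ij}}\}=-\frac\kappa2(x_j^2-x_i^2).$$

Let $\zeta_l=\operatorname{sgn}(x_l)(x_l^2-\delta^2)$. Then $|x_{l+1}^2-x_l^2|=\zeta_{l+1}-\zeta_l$ for all $l<k$. (If $x_l<0<x_{l+1}$, one of these two values has modulus $\delta$.) Splitting $B_{ij}$ into the disjoint events $B_{l,l+1}$, $i\le l<j$, we obtain

$$\mathbf E\{|S_{n-1}|I_{B_{ij}}\}\ge\frac\kappa2(\zeta_j-\zeta_i).$$

Multiply (6) by $2|x_l|$ and sum over $l$. Since $\sum_l\nu_l|x_l|\ge|S_{n-1}|$,

$$\begin{aligned}\mathbf E\{|X|(\rho^2-X^2)\}&\ge2\sum_{i<j}\gamma_{ij}\mathbf E\{|S_{n-1}|\,|\,B_{ij}\}\\&\ge\sum_{i<j}q_iq_j(x_j-x_i)(\zeta_j-\zeta_i)\\&=\sum_lq_lx_l\zeta_l=\mathbf E\{|X|(X^2-\delta^2)\}.\end{aligned}$$

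This is (7). $\square$

For $\lambda,v>0$ define

$$f(\lambda)=\log\Gamma(\lambda+\tfrac12)-\lambda\log\lambda,\qquad F(v)=v\,f(n/v).$$

**Lemma 2** *The random variable of Lemma 1 satisfies*

$$\kappa\le\frac{(n-1)!}{n^n}\exp\big(-\mathbf E\{F(1+X^2)\}\big).$$

PROOF. Put $v_l=1+x_l^2$ and $\lambda_l=n/v_l$. Then $\sum_lc_l=2$ and $\sum_lc_l\lambda_l=n$, and the right side of (6) equals $c_l(\lambda_l-\frac12)$.

Let $y_l:\mathbb R\to(0,\infty)$ be the smooth increasing bijection that carries the normal distribution $N(0,v_l)$ to the gamma distribution with shape $\lambda_l+\frac12$. Thus

$$y_l(s)^{\lambda_l-1/2}e^{-y_l(s)}\,y_l'(s)=\frac{\Gamma(\lambda_l+\frac12)}{\sqrt{2\pi v_l}}\,e^{-s^2/(2v_l)}.\tag{8}$$

For $z\in\mathbb R^2$ set

$$w_l=c_l\,y_l(z_1+x_lz_2),\qquad w_l'=c_l\,y_l'(z_1+x_lz_2).$$

With $A=\{S_n>0\}$ regarded as a subset of $\{1,\ldots,k\}^n$, consider

$$U=\frac1{n!}\int_0^{|w|}s^ne^{-s}\,ds,\qquad P=|w|^{-n}\sum_{\xi\in A}\prod_{r=1}^nw_{\xi_r}.$$

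Both take values in $[0,1]$. As functions of $w$ they satisfy

$$\frac{\partial U}{\partial w_l}=\frac{|w|^ne^{-|w|}}{n!},\qquad\frac{\partial P}{\partial w_j}-\frac{\partial P}{\partial w_i}=\frac{n\,b_{ij}(w)}{|w|^n}\quad(i<j).$$

By the Cauchy–Binet formula, the Jacobian of $z\mapsto(U,P)$ is

$$J(z)=\frac{e^{-|w|}}{(n-1)!}\sum_{i<j}(x_j-x_i)\,w_i'w_j'\,b_{ij}(w)>0.$$

For fixed $z_2$, the function $U$ increases from $0$ to $1$ in $z_1$, with positive derivative. Hence $(U,z_2)\in(0,1)\times\mathbb R$ are global coordinates. In these coordinates $\partial P/\partial z_2=J/(\partial U/\partial z_1)$, and so

$$\int_{\mathbb R^2}J(z)\,dz=\int_0^1\int_{\mathbb R}\frac{\partial P}{\partial z_2}\,dz_2\,dU\le1.\tag{9}$$

We now bound $J$ from below. By (5),

$$J(z)=\frac{\kappa\,e^{-|w|}}{(n-1)!}\sum_{i<j}\gamma_{ij}\,\frac{w_i'}{q_i}\,\frac{w_j'}{q_j}\,\mathbf E\Big\{\prod_l\Big(\frac{w_l}{q_l}\Big)^{\nu_l}\,\Big|\,B_{ij}\Big\}.$$

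The sum is an expectation of a positive quantity: choose a pair according to $\gamma$, then a sample conditioned on $B_{ij}$. It is at least the corresponding geometric mean, whose exponents are known from (6). Using (8) in the second step,

$$\begin{aligned}J(z)&\ge\frac\kappa{(n-1)!}\prod_le^{-w_l}\Big(\frac{w_l'}{q_l}\Big)^{c_l}\Big(\frac{w_l}{q_l}\Big)^{c_l(\lambda_l-1/2)}\\&=\frac\kappa{(n-1)!}\prod_l\Big[\frac{v_l^{\lambda_l}\,\Gamma(\lambda_l+\frac12)}{\sqrt{2\pi}}\,e^{-(z_1+x_lz_2)^2/(2v_l)}\Big]^{c_l}\\&=\frac{\kappa\,n^n}{(n-1)!}\exp\Big(\sum_lc_lf(\lambda_l)\Big)\,\frac{e^{-(z_1^2+z_2^2)/2}}{2\pi}.\end{aligned}$$

The last step uses $\sum_lq_l(z_1+x_lz_2)^2=z_1^2+z_2^2$. Since $\sum_lc_lf(\lambda_l)=\mathbf E\{F(1+X^2)\}$, integration and (9) finish the proof. $\square$

It remains to minimize $\mathbf E\{F(1+X^2)\}$. We need one property of the gamma function.

**Lemma 3** *The function $G(\lambda)=-\lambda^2f''(\lambda)$ is positive and decreasing on $[\frac12,\infty)$.*

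PROOF. The formula $(\log\Gamma)''(x)=\int_0^\infty te^{-xt}(1-e^{-t})^{-1}dt$ gives

$$-f''(\lambda)=\int_0^\infty e^{-\lambda t}\eta(t)\,dt,\qquad\eta(t)=1-\frac{t/2}{\sinh(t/2)}>0.$$

As $\eta(0)=\eta'(0)=0$, we have $G(\lambda)=\int_0^\infty e^{-\lambda t}\eta''(t)\,dt$. Moreover,

$$\Big(\frac u{\sinh u}\Big)''=\frac{u(\cosh2u+3)-2\sinh2u}{2\sinh^3u}=\frac1{2\sinh^3u}\sum_{j\ge1}\frac{4^j(2j-3)}{(2j+1)!}\,u^{2j+1}.$$

Only the first coefficient is negative. So for some $t_0>0$, the function $\eta''$ is positive on $(0,t_0)$ and negative on $(t_0,\infty)$. Consequently

$$-e^{\lambda t_0}G'(\lambda)=\int_0^\infty t\,\eta''(t)\,e^{\lambda(t_0-t)}\,dt$$

increases with $\lambda$. Finally, from $G(\lambda)=\lambda-\lambda^2(\log\Gamma)''(\lambda+\frac12)$ we get

$$-G'(\tfrac12)=\sum_{j\ge1}j^{-2}-1-\frac12\sum_{j\ge1}j^{-3}>1.644-1-0.602>0.\qquad\square$$

**Lemma 4** *Let $0\le Z\le\rho$ and $\mathbf E\{Z^2\}=1$. Suppose that either $Z\ge1/\rho$ a.s., or $\mathbf E\{Z(\rho^2+\rho^{-2}-2Z^2)\}\ge0$. Then*

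$$\mathbf E\{F(1+Z^2)\}\ge f(\tfrac12)+f(n-\tfrac12).$$

PROOF. Put $a=1+\rho^{-2}$ and $b=1+\rho^2=2n$, and let $\Lambda$ be the affine function that agrees with $F$ at $a$ and $b$. Since $1/a+1/b=1$,

$$\mathbf E\{\Lambda(1+Z^2)\}=\Lambda(2)=\frac{F(a)}a+\frac{F(b)}b=f(n-\tfrac12)+f(\tfrac12).$$

So we must show that $\mathbf E\{(F-\Lambda)(1+Z^2)\}\ge0$.

Let $g=-F''$. Then $vg(v)=G(n/v)$, which is positive and increasing on $(0,b]$ by Lemma 3. In particular $F\ge\Lambda$ on $[a,b]$. This settles the case $Z\ge1/\rho$.

For the other case we use the Hermite–Genocchi formula for the interpolation error:

$$F(v)-\Lambda(v)=(v-a)(b-v)D(v),\qquad D(v)=\int g(y)\,d\theta,\qquad y=\theta_0v+\theta_1a+\theta_2b.$$

Here $d\theta=d\theta_1d\theta_2$ on the triangle $\theta_i\ge0$, $\theta_0+\theta_1+\theta_2=1$.

We claim that $\sqrt v\,D(v)$ is nondecreasing on $[1,b]$. Since $g'(y)\ge-g(y)/y$, it is enough to prove

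$$\int\frac{\theta_0v}y\,g(y)\,d\theta\le\frac12\int g(y)\,d\theta.\tag{10}$$

If $a<v<b$, each level set of $y$ is a segment with $\theta_0=0$ at one end and $\theta_0v\le y$ at the other. The mean of $\theta_0v/y$ on it is at most $1/2$, which gives (10).

If $v<a$, then $\theta_0v/y\le\theta_0$. Write $y=\theta_0v+(1-\theta_0)u$ with $u\in[a,b]$, so that $d\theta$ is proportional to $(1-\theta_0)\,d\theta_0\,du$. For fixed $u$, the weight $(1-\theta_0)g(y)$ is the product of $(1-\theta_0)/y$ and $yg(y)$, and both are nonincreasing in $\theta_0$. The weighted mean of $\theta_0\in[0,1]$ is thus at most $1/2$. This gives (10) again and proves the claim.

Now let $s=\rho+1/\rho$ and

$$Q(z)=(\rho-z)(z-1/\rho)(2z+s)=z(\rho^2+\rho^{-2}-2z^2)+s(z^2-1).$$

By assumption $\mathbf E\{Q(Z)\}\ge0$. For $v=1+z^2$ we have

$$F(v)-\Lambda(v)=Q(z)\,R(z)\,\sqrt v\,D(v),\qquad R(z)=\frac{1+z^2+sz}{(2z+s)\sqrt{1+z^2}}.\tag{11}$$

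On $[0,1/\rho]$,

$$(\log R)'=\frac1{z+\rho}+\frac1{z+1/\rho}-\frac2{2z+s}-\frac z{1+z^2}\ge\frac1s+\frac\rho2-\frac2s-\frac1s\ge0,$$

because $\rho s=2n\ge4$. So $R(z)\le R(1/\rho)$ there.

On $[1/\rho,\rho]$, the inequality between the arithmetic and geometric means gives $R(z)\ge2\sqrt{sz}/(2z+s)$, with equality at both endpoints. This lower bound first increases and then decreases, and

$$\frac{R(\rho)}{R(1/\rho)}=1+\frac{(\rho-1)^3}{3\rho^2+1}\ge1.$$

So $R(z)\ge R(1/\rho)$ there.

Let $C>0$ be the value of $R(z)\sqrt v\,D(v)$ at $z=1/\rho$. On $[0,1/\rho]$ this factor is at most $C$ and $Q\le0$. On $[1/\rho,\rho]$ it is at least $C$ and $Q\ge0$. By (11),

$$\mathbf E\{(F-\Lambda)(1+Z^2)\}\ge C\,\mathbf E\{Q(Z)\}\ge0.\qquad\square$$

PROOF OF THEOREM 1. For $n=1$ the claim is the Cauchy–Schwarz inequality. Let $n\ge2$, and take $X$ from Lemma 1. Lemma 4 applies to $Z=|X|$: its first alternative holds if $\delta\ge1/\rho$, and otherwise its second follows from (7). Lemma 2 now gives

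$$\kappa\le\frac{(n-1)!}{n^n}\,e^{-f(1/2)-f(n-1/2)}=\frac{(n-\frac12)^{n-1/2}}{\sqrt2\,n^n}=\kappa_n.$$

Since $K$ was arbitrary, (4) proves the theorem for variables with finitely many values. The general case follows by approximation in $L_2$. $\square$

PROOF OF COROLLARY 1. Apply (3) and Theorem 1 with $x=h$. This gives $\mathbf{Var}\,h\le\kappa_n\sqrt{\mathbf{Var}\,h}$, which is the first claim.

For the second, let $t_*=1/(2n)$ and define $\epsilon\in[0,1)$ by $(1-\epsilon)(1-t)=1-t_*$. Replace each $\xi_r$ independently, with probability $\epsilon$, by a new symbol. Let $A'$ consist of $A$ and all tuples containing that symbol, and let $h'$ be the corresponding conditional probability.

The function $1-h'$ vanishes at the new symbol and equals $(1-\epsilon)^{n-1}(1-h)$ elsewhere. Its mean is $(1-t_*)^n$. By the first claim,

$$(1-\epsilon)^{2n-1}\mathbf E\{(1-h)^2\}=\mathbf E\{(1-h')^2\}\le\kappa_n^2+(1-t_*)^{2n}=(1-t_*)^{2n-1}.$$

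Thus $\mathbf E\{(1-h)^2\}\le(1-t)^{2n-1}$. Subtract $(\mathbf E\{1-h\})^2=(1-t)^{2n}$. $\square$

## 3 The gain of other estimates

Let $\psi:[0,\infty)\to[0,\infty)$ be convex, with $\psi(0)=0$ and $\psi(x)>0$ for $x>0$, and suppose that $\psi(x)/x^2$ is nonincreasing. Let $\mathcal D_\psi$ be the class of distributions on the real line with $\mathbf E\{\psi(|X|)\}\le1$. We compare

$$R_n=\inf_{m_n}\sup_{\mathcal D_\psi}\mathbf E\{|m_n-m|\}\qquad\text{and}\qquad\widehat R_n=\sup_{\mathcal D_\psi}\mathbf E\{|\widehat m_n-m|\},$$

where the estimate in the infimum may depend on $\psi$. Put

$$\omega(t)=t\,\psi^{-1}(1/t),\qquad r_n=\sup_{0<t\le1/(2n)}(1-t)^n\omega(t).$$

**Theorem 2** *For every such $\psi$ and every $n\ge1$,*

$$R_n\ge r_n\qquad\text{and}\qquad2r_n\le\widehat R_n\le2\Big(1-\frac1{2n}\Big)^{-1/2}r_n.$$

*Hence $R_n\ge\frac12\sqrt{1-\frac1{2n}}\,\widehat R_n$. If $\psi(x)/x$ is slowly varying at infinity, then $R_n/\widehat R_n\to1/2$.*

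For $1\le p\le2$ write

$$\beta=\frac{p-1}p,\qquad C_p=(\beta/e)^\beta,$$

with $0^0=1$. For powers, the proof gives the following improvement of (1).

**Corollary 2** *For $1\le p\le2$, every $n\ge1$ and every $X$ with finite $p^{th}$ moment,*

$$\mathbf E\{|\widehat m_n-m|\}\le2\Big(\frac\beta n\Big)^\beta\Big(1-\frac\beta n\Big)^{n-\beta}(\mathbf E\{|X|^p\})^{1/p}.$$

*The best possible coefficient is at least $(1-\beta/n)^\beta$ times the one displayed. Both are asymptotic to $2C_pn^{-\beta}$.*

REMARK. The bound $R_n\ge r_n$ is the familiar two-point argument, found in the introduction of [2] and in Devroye, Lerasle, Lugosi and Oliveira [8]. Dang, Lee, Song and Valiant [7] give bounds around each distribution that are tight up to constants, for the error at a given confidence level. The factor two requires the upper bound on $\widehat R_n$, which rests on Section 2. We do not claim that this factor is attained for powers $p>1$. $\square$

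REMARK. For $r>0$, the function $\psi(x)=x\log^r(e^{r+1}+x)$ satisfies our conditions. The proof below gives $R_n\sim1/\log^rn$ and $\widehat R_n\sim2/\log^rn$. This supplies the constants for the logarithmic rate suggested in the last remark of [2]. $\square$

The worst distribution in Theorem 2 depends on $n$, whereas the lower bounds of [2] hold for a fixed distribution. For $p<2$, a fixed distribution with finite $p^{th}$ moment gives the average an error $o(n^{-\beta})$. To speak of constants in that setting, we must prescribe how fast the moment converges.

Let $1\le p<2$. Let $L$ be a positive, continuous, nonincreasing function on $(0,\infty)$ that is slowly varying and tends to zero at infinity. Let $\mathcal D^p(L)$ be the class of distributions with

$$\limsup_{x\to\infty}\frac{\mathbf E\{|X|^pI_{\{|X|>x\}}\}}{L(x)}\le1.$$

Define $b_n$ by $b_n^p=nL(b_n)$, so that $b_n\to\infty$, and put $a_n=b_n/n=L(b_n)^{1/p}n^{-\beta}$.

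**Theorem 3** *For such $p$ and $L$, every distribution in $\mathcal D^p(L)$ satisfies*

$$\limsup_{n\to\infty}\frac{\mathbf E\{|\widehat m_n-m|\}}{a_n}\le2C_p.\tag{12}$$

*For every sequence $\{m_n\}$ of estimates, $\mathcal D^p(L)$ contains a distribution on the integers for which equality holds in (12) and*

$$\limsup_{n\to\infty}\frac{\mathbf E\{|m_n-m|\}}{a_n}\ge C_p.$$

PROOF OF THEOREM 2. Let $B$ be Bernoulli with parameter $t\le1/(2n)$. The distributions of $\pm\psi^{-1}(1/t)B$ belong to $\mathcal D_\psi$ and have means $\pm\omega(t)$. Under both, the whole sample is zero with probability $(1-t)^n$. This gives $R_n\ge r_n$, and (2) gives $\widehat R_n\ge2r_n$.

For the upper bound take a nondegenerate distribution in $\mathcal D_\psi$. Let $A$ be one of the events $\{S_n>nm\}$, $\{S_n<nm\}$ whose probability $\alpha$ is at most $1/2$. Put $H=\mathbf P\{A\,|\,X_1\}-\alpha$. By (3),

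$$\mathbf E\{|\widehat m_n-m|\}=2|\mathbf E\{X_1H\}|.$$

Let

$$t=\min\Big(1-(1-\alpha)^{1/n},\frac1{2n}\Big),\qquad\tau=\frac t{1-t},\qquad Y=\frac{|H|}{(1-t)^n}.$$

Since $|H|\le1-\alpha\le(1-t)^n$, we have $Y\le1$. By Corollary 1, $\mathbf E\{Y^2\}\le\tau$.

Apply Jensen's inequality with the weight $Y^2/\tau$, placing any missing mass at zero. Then use $y^2\psi(x/y)\le\psi(x)$ for $0<y\le1$:

$$\psi\Big(\frac{\mathbf E\{|X_1|Y\}}\tau\Big)\le\mathbf E\Big\{\frac{Y^2}\tau\,\psi\Big(\frac{|X_1|}Y\Big)I_{\{Y>0\}}\Big\}\le\frac{\mathbf E\{\psi(|X_1|)\}}\tau\le\frac1\tau.$$

Therefore

$$\mathbf E\{|\widehat m_n-m|\}\le2(1-t)^n\,\omega\Big(\frac t{1-t}\Big).\tag{13}$$

With $x=\psi^{-1}(1/t)$ we have $\omega(t)/\sqrt t=x/\sqrt{\psi(x)}$, which is nonincreasing in $t$. So $\omega(\tau)\le(1-t)^{-1/2}\omega(t)$, and the upper bound follows.

Finally suppose that $\ell(x)=\psi(x)/x$ is slowly varying. By convexity it is nondecreasing. Put $d_n=\psi^{-1}(n)$, so that $d_n/n=1/\ell(d_n)$, and fix $0<\epsilon\le1/2$. Convexity also gives $\psi^{-1}(n/\epsilon)\le d_n/\epsilon$. Taking $t=\epsilon/n$, we get

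$$r_n\ge\frac{1-\epsilon}{\ell(d_n/\epsilon)}=(1-\epsilon+o(1))\frac{d_n}n.$$

The average of the variables $X_iI_{\{|X_i|\le\epsilon d_n\}}$ has bias at most $1/\ell(\epsilon d_n)$ and variance at most $\epsilon d_n/(n\ell(\epsilon d_n))$, uniformly on $\mathcal D_\psi$. Thus $R_n\le(1+\sqrt\epsilon+o(1))d_n/n$. Letting $\epsilon\to0$ gives $R_n\sim r_n\sim d_n/n$, while $\widehat R_n\sim2r_n$. $\square$

PROOF OF COROLLARY 2. By scaling we may assume $\mathbf E\{|X|^p\}=1$. For $\psi(x)=x^p$, the right side of (13) is $2t^\beta(1-t)^{n-\beta}$, which is largest at $t=\beta/n$. For the lower bound use (2) with $t=\beta/n$, or with $t\to0$ if $p=1$. $\square$

PROOF OF THEOREM 3. Karamata's theorem [6, Proposition 1.5.8] gives $\int_1^x(2-p)u^{1-p}L(u)\,du\sim x^{2-p}L(x)$, and this quantity tends to infinity. So for a distribution in $\mathcal D^p(L)$,

$$\mathbf E\{X^2I_{\{|X|\le x\}}\}\le\int_0^x(2-p)u^{1-p}\,\mathbf E\{|X|^pI_{\{|X|>u\}}\}\,du\le(1+o(1))x^{2-p}L(x).$$

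Fix $\epsilon>0$ and split each observation according to whether $|X_i|\le\epsilon b_n$. By the last display, the average of the small parts has expected error at most $(\epsilon^{1-p/2}+o(1))a_n$. By Corollary 2, the average of the large parts has expected error at most

$$(2C_p+o(1))\,L(\epsilon b_n)^{1/p}n^{-\beta}=(2C_p+o(1))a_n.$$

Letting $\epsilon\to0$ proves (12).

For the lower bound we use the random signs of [2]. Given integers $n_1<n_2<\cdots$, put

$$\lambda_k=\beta+\frac1{2k}\le1,\qquad t_k=\frac{\lambda_k}{n_k},\qquad l_k=\lfloor\lambda_k^{-1/p}b_{n_k}\rfloor.$$

For fixed $k$, as $n_k\to\infty$,

$$\frac{t_kl_k^p}{L(l_k)}\to1,\qquad\frac{t_kl_k}{\lambda_k^\beta a_{n_k}}\to1,\qquad e^{\lambda_k}(1-t_k)^{n_k}\to1.$$

Also $L(l_k)\to0$, and $na_n^2=b_n^{2-p}L(b_n)\to\infty$. We can therefore choose the $n_k$ successively so that these three quantities are within $2^{-k}$ of one, $t_k\le2^{-k}$, and for $k\ge2$

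$$l_k>l_{k-1}\ge1,\qquad t_kl_k^p\le2^{-k}t_{k-1}l_{k-1}^p,\qquad\frac{l_{k-1}}{\sqrt{n_k}}\le\frac{a_{n_k}}k.$$

In particular,

$$t_kl_k(1-t_k)^{n_k}/a_{n_k}\to C_p.\tag{14}$$

For a sign sequence $u=(u_1,u_2,\ldots)$, let $\mu_u$ give mass $t_k$ to $u_kl_k$ for each $k$, and the remaining mass to $0$. For $l_{k-1}\le x<l_k$,

$$\mathbf E\{|X|^pI_{\{|X|>x\}}\}=\sum_{j\ge k}t_jl_j^p=(1+o(1))L(l_k)\le(1+o(1))L(x).$$

Hence $\mu_u\in\mathcal D^p(L)$.

At $n=n_k$, split each observation according to whether its modulus is below, equal to, or above $l_k$. The average of the middle parts has expected error $2t_kl_k(1-t_k)^{n_k}$ by (2). The other two averages have expected errors at most $l_{k-1}/\sqrt{n_k}$ and $2\sum_{j>k}t_jl_j$, and both are $o(a_{n_k})$. By (14), every $\mu_u$ gives equality in (12).

Let $m(u)$ be the mean of $\mu_u$, and define

$$Z_k(u)=\frac1{a_{n_k}}\,\mathbf E_{\mu_u}\{\min(|m_{n_k}-m(u)|,\,2t_kl_k)\}.$$

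These functions are measurable and bounded uniformly in $k$ and $u$. Suppose that $u$ and $u'$ differ only in the $k^{th}$ sign. Then $|m(u)-m(u')|=2t_kl_k$, and the two laws of the sample agree on the event that no observation has modulus $l_k$. Thus

$$Z_k(u)+Z_k(u')\ge2t_kl_k(1-t_k)^{n_k}/a_{n_k}.$$

Let $U$ be a sequence of independent symmetric signs. By (14) and Fatou's lemma for bounded variables,

$$\mathbf E\{\limsup_{k\to\infty}Z_k(U)\}\ge\limsup_{k\to\infty}\mathbf E\{Z_k(U)\}\ge C_p.$$

Some $u$ therefore satisfies $\limsup_kZ_k(u)\ge C_p$, and $\mu_u$ is the required distribution. $\square$
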